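# OSD DISTANCE: EXACT RECOVERY LIMITS OF ORDERED STATISTICS DECODING FOR MULTI-BIT LLM WATERMARKS WITH INDEPENDENT VOTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

UniCoMark embeds an $r$-bit payload with a linear code and recovers it from vote tallies. Its recovery theorem concerns exact decoding, but its detector runs ordered statistics decoding (OSD) of order 2. Assuming independent votes, we determine how much of the theorem survives under OSD. For every fixed binary linear code and order $t$, we compute the exact error exponent as the text grows: the minimum distance $d$ is replaced by $\min\{d,d^{(t)}\}$, where $d^{(t)}$ is a minimum over chains of subcodes. We then study the least order $t^*(d)$ that preserves the exponent for all codes of distance $d$, and express $\limsup t^*(d)/d$ through the rate–distance function of binary linear codes. On the Gaussian channel this constant lies between 0.274 and 0.280, so the standard order $\lceil d/4-1\rceil$ is too small by a constant factor in the worst case. Finally, at fixed vote quality and $t=o(r)$, we find a sharp threshold of $r\ln(r/(t+1))/\mu$ votes, where $\mu$ is the mean log-likelihood ratio of a vote. The lower bound covers every linear code and every decoder that re-encodes equally many patterns chosen from the reliabilities alone. Exact decoding needs only $O(r)$ votes.

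## 1 INTRODUCTION

Multi-bit watermarks identify the source of generated text by embedding a message in it (Qu et al., 2025; Gilani et al., 2026). UniCoMark (Anonymous, 2027) encodes the message with a random linear code and lets each token vote on a few codeword coordinates. Its Theorem 1 bounds the error of the decoder that searches all $2^r$ codewords. The implementation uses OSD (Fossorier & Lin, 1995), which searches a short list. The authors check this substitution at 16 and 24 bits and note that the check is not a guarantee.

The natural improvement is to extend the theorem to the implemented decoder. Coding theory suggests a route, since order $\lceil d/4-1\rceil$ is widely quoted as asymptotically equivalent to maximum-likelihood decoding on the Gaussian channel (Fossorier & Lin, 1995; Yue et al., 2021). We show exactly how far the extension can go, and that this rule does not supply it.

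Table 1: Comparison with prior work. All entries assume independent observations.

| Question | Previous answer | This paper |
|---|---|---|
| Error exponent in UniCoMark | Lower bound, exact decoder only | Exact value for every code and OSD order |
| Order that preserves the Gaussian exponent | $\lceil d/4-1\rceil$ | Worst-case $\limsup t/d\in(0.274,0.280)$ |
| Votes needed for $r$ bits | $O(r)$, exact decoder | $(1+o(1))\,r\ln r/\mu$ at any fixed order |

**Contributions.**

1. We give a finite-length recovery bound for OSD and prove that its exponent is exact for every fixed code (Theorem 1).
2. We characterize the worst-case order needed to match the exponent of exact decoding, as a limit superior in $d$ (Theorem 2).
3. We prove a sharp vote threshold as the payload grows. Neither another linear code nor another reliability-based choice of test patterns lowers it to first order (Theorem 3).

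## 2 BACKGROUND

**Vote tallies.** Let $\mathcal C$ be a binary linear code of length $N$, dimension $r$ and minimum distance $d$, with generator matrix $G$. UniCoMark reads $k$ routed bits, which we call *votes*, from each token. After an attack, $A$ tokens carry votes flipped at rate $p$, and $B$ tokens carry fair bits.

We let each of the $V=k(A+B)$ votes be correct independently with probability $(1+\varepsilon)/2$, where $\varepsilon=(1-2p)A/(A+B)\in(0,1)$. Each coordinate receives $n=V/N$ votes. For $B=0$ this is the model of UniCoMark's theorem. For $B>0$ it places the informative votes at random rather than splitting them exactly. UniCoMark's effective length is $L_{\rm eff}=V\varepsilon^2$, and its bound reads
$$\Pr(\hat m_{\rm exact}\ne m)\le(2^r-1)\,e^{-nd\varepsilon^2/2}.\tag{1}$$

**General vote laws.** Let $\Lambda_\ell$ be the log-likelihood ratio of the true bit against its complement at coordinate $\ell$. The $\Lambda_\ell$ are independent, and each is a sum of $n$ independent copies of a variable $\xi$. We assume that $\xi$ is not identically zero, has all exponential moments, and has the usual symmetry $\mathbb Ef(-\xi)=\mathbb E[e^{-\xi}f(\xi)]$. Put
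$$\mu=\mathbb E\xi,\qquad\psi(\theta)=-\ln\mathbb Ee^{-\theta\xi},\qquad\psi_*=\psi(1/2).$$
There are two main examples.

- *Binary votes.* Here $\xi=\pm\eta$ with $\eta=\ln\frac{1+\varepsilon}{1-\varepsilon}$. Then $\mu=\varepsilon\eta$ and $\psi(\theta)=\ln\cosh\frac\eta2-\ln\cosh\big(\eta(\frac12-\theta)\big)$.
- *Gaussian channel.* Here $\xi\sim\mathcal N(\mu,2\mu)$ and $\psi(\theta)=\mu\theta(1-\theta)$. The limit $n\to\infty$ is the high signal-to-noise limit.

**Ordered statistics decoding.** The decoder sees the reliabilities $|\Lambda_\ell|$ and hard decisions. A hard decision is wrong if $\Lambda_\ell<0$ and is a fair coin if $\Lambda_\ell=0$. OSD sorts the coordinates by decreasing reliability, breaking ties by index, and greedily selects a basis $\mathcal B$ of the columns of $G$. At order $t$ it lists the
$$T_t=\sum_{j\le t}\binom rj$$
codewords that differ from the hard decisions in at most $t$ positions of $\mathcal B$. It outputs a listed codeword of least reliability-weighted mismatch. Write $P_t$ for its error probability.

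**Generalized Hamming weights.** The support of a subcode is the union of the supports of its words. The weight $d_j$ is the smallest support size of a $j$-dimensional subcode (Wei, 1991).

## 3 THE OSD DISTANCE

### 3.1 Overview

The true codeword leaves the list when $\mathcal B$ contains $a=t+1$ errors. An error enters $\mathcal B$ only if it is the most reliable position of some codeword. A weak error is more likely than a strong one, but it requires the rest of that codeword's support to be weak too.

Consider the Gaussian channel with signal $1$, and an $a$-dimensional subcode supported on $m\ge2a$ positions. Receiving $a$ of these at $-x$ and the others at $x$ costs squared distance $a(1+x)^2+(m-a)(1-x)^2$. The minimum over $x$ is $4a(m-a)/m$. The $d/4$ rule amounts to taking $x=1$. The cheapest failure may use several reliability levels, one for each member of a chain of subcodes.

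### 3.2 Chains of Subcodes

For $R\in[0,1]$, define
$$g(R)=\psi(\min\{R,1/2\})/\psi_*.$$
This function is concave, vanishes at $0$, and is strictly increasing on $[0,1/2]$. In particular, $g(R)/R$ is nonincreasing. On the Gaussian channel, $g(R)=4R(1-R)$ for $R\le1/2$.

For a chain $\{0\}=D_0\subsetneq D_1\subsetneq\dots\subsetneq D_s\subseteq\mathcal C$, put
$$a_i=\dim D_i-\dim D_{i-1},\qquad m_i=|\operatorname{supp}D_i|-|\operatorname{supp}D_{i-1}|,\qquad R_i=a_i/m_i.$$
Call the chain *admissible* if every $m_i$ is positive and $R_1\ge\dots\ge R_s$. The *OSD distance* of order $t$ is
$$d^{(t)}=\min\Big\{\sum_im_i\,g(R_i):\text{ the chain is admissible and }\dim D_s=t+1\Big\}.\tag{2}$$
Set $d^{(t)}=\infty$ if $t\ge r$.

### 3.3 Bounds from Generalized Weights

**Proposition 1.** *Let $a=t+1\le r$ and $\bar R=\max_{j\le a}j/d_j$. Then*
$$a\,\frac{g(\bar R)}{\bar R}\le d^{(t)}\le d_a\,g(a/d_a)<\frac{a\mu}{\psi_*}.\tag{3}$$
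*The first two inequalities are equalities when $\bar R=a/d_a$.*

*Proof.* An admissible chain has $R_i\le R_1\le\bar R$, so $m_ig(R_i)=a_ig(R_i)/R_i\ge a_ig(\bar R)/\bar R$. A one-step chain gives the second inequality. The third follows from strict concavity of $\psi$ and $\psi'(0)=\mu$. ∎

## 4 MESSAGE ACCURACY ANALYSIS

### 4.1 Recovery Bound for OSD

**Theorem 1** (Exact exponent). *For every binary linear code, order $t$ and $n\ge1$,*
$$P_t\le(2^r-1)\,e^{-n\psi_*d}+(2^rN)^{t+1}e^{-n\psi_*d^{(t)}}.\tag{4}$$
*With the code, order and vote law fixed,*
$$\lim_{n\to\infty}-\frac1n\ln P_t=\psi_*\min\{d,d^{(t)}\}.\tag{5}$$
*The exact decoder has exponent $\psi_*d$.*

Thus OSD preserves the exponent if and only if $d^{(t)}\ge d$. By (3), its exponent is below $(t+1)\mu$ for every code with $r>t$, however large the minimum distance. The proof is in Appendix B.

### 4.2 The Order Needed to Match Exact Decoding

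Let $t^*(d)$ be the least $t$ such that $d^{(t)}\ge d$ for all binary linear codes of minimum distance $d$. Let $K(m,x)$ be the largest dimension of a binary linear code of length $m$ and distance at least $x$. The rate–distance function is $\alpha(\delta)=\limsup_mK(m,\delta m)/m$.

**Theorem 2** (Worst-case order). *Fix the vote law and let $R^*=\sup\{R\in(0,\frac12]:\alpha(g(R))\ge R\}$. Then*
$$\limsup_{d\to\infty}\frac{t^*(d)}d=\frac{R^*}{g(R^*)}.\tag{6}$$
*On the Gaussian channel this equals $1/(4(1-R^*))$, which lies strictly between $0.274$ and $0.280$.*

On the Gaussian channel, therefore, finding the constant is equivalent to finding where the unknown rate–distance curve crosses $\delta=4R(1-R)$. For UniCoMark's own ensemble the answer is explicit.

**Proposition 2.** *Let $G$ be a uniformly random $r\times N$ matrix with $N=2r$. Let $t+1=\lfloor\tau N\rfloor$ for fixed $\tau\in(0,\frac12)$. As $r\to\infty$, in probability,*
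$$\frac{d^{(t)}}N\to\Big(\frac12+\tau\Big)\,g\Big(\frac{2\tau}{1+2\tau}\Big).$$

For this ensemble $d/N\to0.110\ldots$ (Barg & Forney, 2002). On the Gaussian channel, the required order is therefore about $0.265\,d$, or $0.058\,r$. Both proofs are in Appendix C.

### 4.3 The Number of Votes Needed for a Large Payload

Call a decoder a *sign-blind re-encoder with budget $T$* if it works as follows.

1. Without looking at the hard decisions, it chooses at most $T$ pairs $(J,f)$, where $J$ is an information set and $f\in\{0,1\}^J$. It may use the code, the vote allocation, the reliabilities and private randomness.
2. For each pair it forms the codeword that equals, on $J$, the hard decisions flipped by $f$.
3. It outputs one of these codewords, chosen by any rule.

This class contains OSD, its pruned variants, and variants that try many reliability-based information sets.

**Theorem 3** (Payload threshold). *Fix the vote law and $\gamma\in(0,1)$. Let $r\to\infty$ with $t=o(r)$, and put*
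$$V^*=\frac r\mu\ln\frac r{t+1}.$$

*(a) If $V\le(1-\gamma)V^*$, the message accuracy of every sign-blind re-encoder with budget $T_t$ tends to $0$. This holds for every linear code of dimension $r$ and every allocation of votes that is independent of their values.*

*(b) If $V\ge(1+\gamma)V^*$, there are linear codes for which order-$t$ OSD, using at most $V$ equally allocated votes, has accuracy tending to $1$.*

*(c) For codes with $N=2r$ and equal allocation, (a) and (b) hold with $2V^*$ in place of $V^*$. Random codes attain (b).*

The proof is in Appendix D. For UniCoMark's configuration of $N=2r$ and order 2, the threshold is
$$L_{\rm eff}=(1+o(1))\,\frac{2\varepsilon}{\eta}\,r\ln r.$$
By contrast, (1) shows that $L_{\rm eff}=13r$ suffices for exact decoding of the same random codes as $r\to\infty$.

Within this decoder class, no polynomial budget improves on order 0 to first order, and linear vote cost requires an exponential budget. Efficient decoders outside the class can avoid the logarithm. For example, polar codes need only $O(r)$ votes (Arıkan, 2009).

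## 5 WORKED EXAMPLES

**UniCoMark at 64 bits.** With binary votes, order 2 has exponent below $3\varepsilon\eta$, while (1) has exponent $d\varepsilon^2/2$. Hence (1) is false for order-2 OSD at all large $n$ whenever $r\ge3$ and $d\ge6\eta/\varepsilon$. This includes $d\ge13$ with $\varepsilon\le0.45$.

A random $64\times128$ generator matrix has $d\ge13$ with probability at least
$$1-2^{-64}\sum_{w\le12}\binom{128}w>0.998.$$
So UniCoMark's theorem, which is stated only for exact decoding, cannot be extended to its own 64-bit detector.

**When order 2 suffices.** The Griesmer bound gives $d_j\ge\Gamma_j=\sum_{i<j}\lceil d/2^i\rceil$, and $j/\Gamma_j$ is nondecreasing. By (3), $d^{(2)}\ge\Gamma_3\,g(3/\Gamma_3)$. On the Gaussian channel this is at least $d$ for each $d\le10$, while $d^{(2)}<12$ whenever $r\ge3$. Order 2 thus preserves the exponent for every code with $d\le10$, and for no code with $d\ge12$ and $r\ge3$.

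**Classical codes.** Table 2 uses the weight hierarchies of Wei (1991). Proposition 1 is tight in each row.

Table 2: The order $\lceil d/4-1\rceil$ on the Gaussian channel.

| Code | $d_1,d_2,\dots$ | Rule's $t$ | $d^{(t)}$ | Asymptotic loss | Least sufficient order |
|---|---|---|---|---|---|
| Hamming $[8,4,4]$ | 4, 6 | 0 | 3 | 1.25 dB | 1 |
| Golay $[24,12,8]$ | 8, 12, 14 | 1 | 20/3 | 0.79 dB | 2 |
| Reed–Muller $[64,22,16]$ | 16, 24, 28, 30, 31 | 3 | 208/15 | 0.62 dB | 4 |

**Chains are necessary.** The Reed–Muller $[128,29,32]$ code has $d_8=80$, so on the Gaussian channel the best one-step chain for $t=7$ costs $28.8$. Let $D_1$ consist of $x_1$ times the affine functions, and let $D_2=D_1+\langle x_2x_3\rangle$. The increments $(a_i,m_i)$ are $(7,64)$ and $(1,16)$, and this chain costs $28.6875$.

## 6 RELATED WORK

**Multi-bit watermarking.** Qu et al. (2025) and Gilani et al. (2026) use error-correcting codes. The tally-and-OSD pipeline studied here is UniCoMark's. Gloaguen et al. (2026) adapt the sampler to earlier votes, which falls outside our independence assumption.

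**Analysis of OSD.** The $d/4$ rule comes from the order-statistics analysis of Fossorier & Lin (1995). Yue et al. (2020; 2024) analyze the distance distribution and guesswork of OSD. The closest earlier work is Fossorier & Lin (1998), which evaluates error-correction radii of reliability-based decoders by locating the nearest failing point. That idea underlies Section 3.1, and we claim no priority for the one-level Gaussian calculation there. To our knowledge, the formula (5) for arbitrary codes and vote laws, the constant (6), and the threshold in Theorem 3 are new.

**Related tools.** Convex minorants of support profiles appear in the Harder–Narasimhan theory of codes (Randriambololona, 2019). The union bound over error-free information sets in Appendix D is the standard accounting for Prange's (1962) decoder.

## 7 CONCLUSION

With independent votes, UniCoMark's guarantee extends to OSD once the minimum distance is replaced by $\min\{d,d^{(t)}\}$, with a larger prefactor. The resulting exponent is exact. For growing payloads, polynomially many sign-blind re-encodings cost a logarithmic factor in votes, whatever the code. The sharp statements are asymptotic and the prefactor in (4) is crude, so they do not predict accuracy at a few hundred tokens. Correlated votes are not covered.

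## REFERENCES

Anonymous. UniCoMark: Unbiased and robust multi-bit LLM watermarking via co-design of error-resilient recovery and sampling. arXiv:2612.48677, 2027.

E. Arıkan. Channel polarization. *IEEE Trans. Inf. Theory*, 55, 2009.

A. Barg and G. D. Forney. Random codes: Minimum distances and error exponents. *IEEE Trans. Inf. Theory*, 48, 2002.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

M. Fossorier and S. Lin. Soft-decision decoding of linear block codes based on ordered statistics. *IEEE Trans. Inf. Theory*, 41, 1995.

M. Fossorier and S. Lin. A unified method for evaluating the error-correction radius of reliability-based soft-decision algorithms for linear block codes. *IEEE Trans. Inf. Theory*, 44, 1998.

A. Gilani et al. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235, 2026.

T. Gloaguen, R. Staab, M. Vero, and M. Vechev. Every bit, everywhere, all at once: A binomial multibit LLM watermark. arXiv:2605.11653, 2026.

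R. McEliece, E. Rodemich, H. Rumsey, and L. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Trans. Inf. Theory*, 23, 1977.

E. Prange. The use of information sets in decoding cyclic codes. *IRE Trans. Inf. Theory*, 8, 1962.

W. Qu et al. Provably robust multi-bit watermarking for AI-generated text. *USENIX Security*, 2025.

H. Randriambololona. Harder–Narasimhan theory for linear codes. *J. Pure Appl. Algebra*, 223, 2019.

V. K. Wei. Generalized Hamming weights for linear codes. *IEEE Trans. Inf. Theory*, 37, 1991.

C. Yue, M. Shirvanimoghaddam, B. Vucetic, and Y. Li. A revisit to ordered statistics decoding: Distance distribution and decoding rules. arXiv:2004.04913, 2020.

C. Yue et al. Linear-equation ordered-statistics decoding. arXiv:2110.11574, 2021.

C. Yue, C. She, B. Vucetic, and Y. Li. The guesswork of ordered statistics decoding. arXiv:2403.18488, 2024.

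## A VOTE LAWS AND THE GREEDY BASIS

Symmetry of $\xi$ gives $\psi(\theta)=\psi(1-\theta)$. The function $\psi$ is smooth and strictly concave, with $\psi(0)=0$, $\psi'(0)=\mu>0$ and $\psi'(1/2)=0$.

Let $I(x)=\sup_\theta\{\psi(\theta)-\theta x\}$. The range of $\psi'$ is an open interval containing $[-\mu,\mu]$. On this interval $I$ is continuous, and
$$I(\psi'(\theta))=\psi(\theta)-\theta\psi'(\theta),\qquad I(-x)=I(x)+x.\tag{7}$$
The second identity follows by substituting $1-\theta$ for $\theta$. In particular, $I(\mu)=0$ and $I(0)=\psi_*$.

Cramér's theorem (Dembo & Zeitouni, 1998) and independence give, for every neighborhood $U$ of a vector $y$,
$$\liminf_{n\to\infty}\frac1n\ln\Pr(\Lambda/n\in U)\ge-\sum_\ell I(y_\ell).\tag{8}$$

**Lemma 1** (Greedy basis). *Order the coordinates as OSD does.*

*(i) For $e\in\mathcal B$, let $c_e$ be the codeword equal to $1$ at $e$ and $0$ on $\mathcal B\setminus\{e\}$. Then $c_e$ vanishes at every position preceding $e$.*

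*(ii) If a final segment $S$ of the order contains the support of a subcode $D$, then $|\mathcal B\cap S|\ge\dim D$.*

*Proof.* (i) Each column preceding $e$ is a combination of basis columns preceding $e$, and $c_e$ vanishes at those positions. (ii) The set $\mathcal B\setminus S$ is a basis of the columns outside $S$. These have rank at most $r-\dim D$, since $D$ vanishes on them. ∎

## B PROOF OF THEOREM 1

Put $a=t+1$. If OSD errs, then either another codeword has mismatch at most that of the true one, or $\mathcal B$ contains at least $a$ errors.

The first event requires $\sum_{\ell\in\operatorname{supp}c}\Lambda_\ell\le0$ for some nonzero $c\in\mathcal C$. Markov's inequality with parameter $1/2$ bounds its probability by $(2^r-1)e^{-n\psi_*d}$. This also bounds the error of exact decoding. The second event is impossible if $t\ge r$, so assume $t<r$ in B.1 and B.2.

### B.1 Upper bound on list failure

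Suppose $\mathcal B$ contains errors $e_1,\dots,e_a$, listed from last to first in the decoder's order. Put
$$c_j=c_{e_j},\qquad U_j=\operatorname{supp}c_j\setminus\bigcup_{i<j}\operatorname{supp}c_i,\qquad u_j=|U_j|,\qquad X_j=-\Lambda_{e_j}.$$
Then $e_j\in U_j$. By Lemma 1(i),
$$0\le X_1\le\dots\le X_a,\qquad\Lambda_\ell\le X_j\quad\text{for all }\ell\in U_j.\tag{9}$$
There are at most $(2^rN)^a$ possible tuples $(c_j,e_j)_{j\le a}$. Fix one. It suffices to bound the probability of (9) by $e^{-n\psi_*d^{(t)}}$.

Take the greatest convex minorant of $j\mapsto u_1+\dots+u_j$ on $\{0,\dots,a\}$. Its vertices split $\{1,\dots,a\}$ into consecutive intervals $J_1,\dots,J_s$. Let $D_i$ be the span of the $c_j$ with $j\in J_1\cup\dots\cup J_i$. The $c_j$ are independent, so
$$a_i=|J_i|,\qquad m_i=\sum_{j\in J_i}u_j.$$
The slopes of the minorant are $1/R_i$ and increase with $i$. Hence the chain is admissible.

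Within $J_i$, the partial sums of $u_j-1/R_i$ are nonnegative and the total is zero. Since $X_j$ is nondecreasing, summation by parts gives
$$\sum_{j\in J_i}(u_j-1/R_i)X_j\le0.$$
Put $\theta_i=\min\{R_i,1/2\}$, and let $O_i$ be the sum of $\Lambda_\ell$ over $\bigcup_{j\in J_i}(U_j\setminus\{e_j\})$. On the event (9),
$$O_i\le\sum_{j\in J_i}(u_j-1)X_j\le\Big(\frac1{\theta_i}-1\Big)\sum_{j\in J_i}X_j.$$
Multiplying by $\theta_i$ and summing over $i$ yields
$$\sum_i\Big[\theta_iO_i+(1-\theta_i)\sum_{j\in J_i}\Lambda_{e_j}\Big]\le0.$$
Each coordinate occurs at most once in this sum, and $\psi(1-\theta_i)=\psi(\theta_i)$. Markov's inequality therefore bounds the probability of (9) by
$$\exp\Big(-n\sum_im_i\psi(\theta_i)\Big)\le e^{-n\psi_*d^{(t)}}.$$
This proves (4).

### B.2 Lower bound on list failure

Fix a chain attaining (2). Put $\theta_i=\min\{R_i,1/2\}$ and $x_i=\psi'(\theta_i)$. Admissibility gives $0\le x_1\le\dots\le x_s<\mu$.

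Assign magnitude $x_i$ to the positions of $\operatorname{supp}D_i\setminus\operatorname{supp}D_{i-1}$, and magnitude $\mu$ to all other positions. Perturb these values by arbitrarily small amounts so that they are positive and distinct, and each $\operatorname{supp}D_i$ is a final segment of their order. This determines $\mathcal B$.

By Lemma 1(ii), $\mathcal B$ has at least $a_1+\dots+a_i$ elements in $\operatorname{supp}D_i$ for each $i$. Thus its $a$ least reliable elements have unperturbed magnitudes summing to at most $\sum_ia_ix_i$. Give these $a$ positions negative signs, and all others positive signs.

If $\Lambda/n$ is close to the resulting vector, the basis is $\mathcal B$ and contains $a$ errors, so OSD fails. By (7), as the perturbation vanishes, the cost in (8) is at most
$$\sum_i\big[m_iI(x_i)+a_ix_i\big]=\sum_im_i\psi(\theta_i)=\psi_*d^{(t)}.$$
For $R_i\le1/2$, the first equality uses $I(x_i)+R_ix_i=\psi(R_i)$. For $R_i>1/2$, it uses $x_i=0$.

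### B.3 Lower bound from a nearest codeword

Take $\Lambda/n$ slightly negative on the support of a minimum-weight codeword, and close to $\mu$ elsewhere. The hard decisions then form an incorrect codeword. It is the only codeword with zero mismatch, and it is the order-0 candidate. Both OSD and exact decoding therefore err. By (8), this event has exponent at most $dI(0)=\psi_*d$.

Together with (4) and B.2, this proves (5) and the statement about exact decoding. ∎

## C THE REQUIRED ORDER

We use three classical bounds, with $h_2$ the binary entropy function. The Plotkin bound gives $\alpha(\delta)=0$ for $\delta\ge1/2$. For $0<\delta<1/2$, the Gilbert–Varshamov bound and that of McEliece et al. (1977) give
$$1-h_2(\delta)\le\alpha(\delta)\le h_2\Big(\tfrac12-\sqrt{\delta(1-\delta)}\Big).\tag{10}$$
Hence $0<R^*<1/2$. Since $\alpha\circ g$ is nonincreasing, $\alpha(g(R))\ge R$ for $R<R^*$, and $\alpha(g(R))<R$ for $R^*<R\le1/2$.

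### C.1 Proof of Theorem 2

*Upper bound.* Fix $R\in(R^*,1/2]$. For all large $m$, no linear code of length $m$ has both rate at least $R$ and distance at least $g(R)m$.

Suppose a code of large minimum distance $d$ has $d^{(t)}<d$, and take a chain attaining (2). Restricted to its support, $D_1$ has length $m_1\ge d$, rate $R_1$, and distance at least $d>m_1g(R_1)$. The preceding paragraph forces $R_1<R$. By admissibility every $R_i<R$, so
$$d>d^{(t)}=\sum_ia_i\frac{g(R_i)}{R_i}\ge(t+1)\frac{g(R)}R.$$
Thus $\limsup t^*(d)/d\le R/g(R)$. Let $R\downarrow R^*$.

*Lower bound.* Fix $0<R<R'<R^*$. For infinitely many $m$, there is a linear code of length $m$, dimension at least $Rm$, and distance at least $d=\lceil g(R')m\rceil$. Its direct sum with the repetition code of length $d$ has minimum distance exactly $d$.

For each integer $1\le a\le Rm$, this sum has an $a$-dimensional subcode with support size at most $m$. Since $g(x)/x$ is nonincreasing,
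$$d^{(a-1)}\le m\,g(a/m)\le m\,g(R)<d.$$
Hence $t^*(d)\ge\lfloor Rm\rfloor$, and $\limsup t^*(d)/d\ge R/g(R')$. Letting $R,R'\uparrow R^*$ proves (6).

*Gaussian values.* We have $g(0.089)=0.324316$, where the lower bound in (10) exceeds $0.0909$. We also have $g(0.107)=0.382204$, where the upper bound is below $0.1068$. Therefore $0.089\le R^*\le0.107$, and
$$0.274<\frac1{4(1-R^*)}<0.280.\qquad∎$$

### C.2 Proof of Proposition 2

With probability tending to one, $G$ has rank $r$ and $d\ge N/10$.

There are at most $4\cdot2^{j(r-j)}$ message subspaces of dimension $j$. The codewords of a given subspace all vanish on a given set of $z$ positions with probability $2^{-jz}$. For $z\ge r-j+2N/j$, a union bound over subspaces and position sets gives probability at most $4\cdot2^{-N}$. Hence, with probability tending to one,
$$d_j\ge N-r+j-2N/j\qquad\text{for all }j\le r.$$

Let $a=t+1$. For $j\le\sqrt N$, we have $j/d_j\le j/d=o(1)$. For $\sqrt N<j\le a$, we have
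$$\frac j{d_j}\le\frac a{N-r+a-2\sqrt N}.$$
Thus $\bar R\le2\tau/(1+2\tau)+o(1)$. The generalized Singleton bound (Wei, 1991) gives $d_a\le N-r+a$. Substituting both estimates into (3) proves the claim. ∎

## D PROOF OF THEOREM 3

Write $H=\ln(r/(t+1))$, which tends to infinity. We use the bound
$$\ln T_t\le(t+1)(1+H).$$

### D.1 Lower bounds

Condition on the allocation and on the reliabilities $y_\ell=|\Lambda_\ell|$. Symmetry is preserved under independent sums. The hard decisions are therefore independently wrong with probabilities $1/(1+e^{y_\ell})\le1/2$.

A pair $(J,f)$ produces the true codeword only if $f$ is the error pattern on $J$. By convexity of $\ln(1+e^{-y})$, this has probability at most
$$\prod_{\ell\in J}(1+e^{-y_\ell})^{-1}\le\Big(1+\exp\Big(-\frac1r\sum_{\ell\in J}y_\ell\Big)\Big)^{-r}.$$

Suppose that
$$\sum_{\ell\in J}y_\ell\le(1-\gamma/2)\,rH\qquad\text{for every }r\text{-element set }J.\tag{11}$$
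Since $\ln(1+x)\ge x/2$ on $[0,1]$, the conditional success probability is then at most
$$T_t\exp\Big(-\frac r2e^{-(1-\gamma/2)H}\Big)\le\exp\Big((t+1)\Big[1+H-\frac12e^{\gamma H/2}\Big]\Big)\to0.$$
It remains to show that (11) holds with probability tending to one.

*Part (a).* Put
$$W=\sum_\ell y_\ell\tanh(y_\ell/2)=\mathbb E\Big[\sum_\ell\Lambda_\ell\,\Big|\,y\Big].$$
Then $\mathbb EW=\mu V\le(1-\gamma)rH$ and $\operatorname{Var}W\le V\operatorname{Var}\xi$. For $y\ge0$,
$$y-y\tanh(y/2)=\frac{2y}{1+e^y}\le1.$$
All terms of $W$ are nonnegative, so $\sum_{\ell\in J}y_\ell\le r+W$ for every $r$-element set $J$. Chebyshev's inequality and $H\to\infty$ give (11).

*Part (c), lower bound.* Here $n\mu\le(1-\gamma)H$. For every $r$-element set $J$,
$$\sum_{\ell\in J}y_\ell\le rn\mu+\sum_\ell|\Lambda_\ell-n\mu|.$$
The last sum has expectation at most $2r\sqrt{n\operatorname{Var}\xi}=o(rH)$. Markov's inequality gives (11).

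### D.2 Achievability

Fix $c>1$ and $\gamma'>0$. Let $N=\lceil cr\rceil$, let $G$ be uniformly random, and suppose $n\mu\ge(1+\gamma')H$. We show that order-$t$ OSD succeeds with probability tending to one. Taking $c$ close to $1$ then proves (b), and taking $c=2$ completes (c).

Choose $\beta>0$ with $(1-\beta)(1+\gamma')\ge1+\beta$. Call a coordinate *strong* if $|\Lambda_\ell|\ge(1-\beta)n\mu$.

*The basis is strong.* Since $n\to\infty$, each coordinate is strong with probability $1-o(1)$. With probability tending to one, at least $(1+c)r/2$ coordinates are strong. The matrix $G$ is independent of $\Lambda$, so their columns have rank $r$ except with probability at most $2^{-(c-1)r/2}$. Strong coordinates come first in the decoder's order, so $\mathcal B$ then consists of strong coordinates.

*Few strong coordinates are wrong.* Since $\mathbb Ee^{-\Lambda_\ell}=1$, the expected number of strong errors is at most
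$$Ne^{-(1-\beta)n\mu}\le Ne^{-(1+\beta)H}=o(t+1).$$
By Markov's inequality, there are at most $t$ with probability tending to one. The true codeword is then in the list.

*No competitor wins.* Averaged over $G$, the probability that another message has mismatch at most that of the true one is bounded by
$$2^r\Big(\frac{1+e^{-n\psi_*}}2\Big)^N.$$
This tends to zero because $c>1$ and $n\to\infty$.

The average error over $G$ therefore vanishes, counting rank deficiency as an error. Hence it also vanishes for some sequence of fixed codes. ∎
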